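# The Cost of Dimension in Probabilistic Integration with Finite-Order Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian quadrature in high dimension can be based on a prior that admits interactions among at most $q$ of the $d$ variables. We study the smallest posterior standard deviation attainable with $n$ evaluations. The setting is the uniform measure on the cube and the unanchored Sobolev kernel of integer smoothness $\alpha$, with unit weights on the admitted interactions. For $q=2$ we show that this quantity equals
$$\min\{1,\ d^{2\alpha}n^{-2\alpha+1/2}+d\,n^{-\alpha}\}$$
up to a factor $O(n^\epsilon)$, uniformly in $n$ and $d$. Reducing the prior uncertainty by a fixed factor therefore takes $d^{4\alpha/(4\alpha-1)+o(1)}$ evaluations, which is $d^{4/3+o(1)}$ when $\alpha=1$. For every even $q\le 8\alpha-2$ the exact exponent of $d$ is $2\alpha q/(4\alpha-1)$. For the remaining orders $q\ge3$ we prove upper and lower bounds that do not match. In every case the upper exponent is below $3q/4$, whereas the standard tractability bounds give $q$.

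## 1 Introduction

This paper asks how many function evaluations the high-dimensional probabilistic integrator of Briol et al. (2015) requires when its states are placed as well as possible.

**Context** Bayesian quadrature (BQ) returns a Gaussian posterior for an integral. Its standard deviation is the worst-case error of an optimally weighted quadrature rule. Briol et al. (2015, Sec. 5.2.3) carry the method to high dimension using weighted Sobolev spaces. Their Theorem 4 gives the rate $O(n^{-\alpha+\epsilon})$ for fixed $d$, and their Remark 7 gives dimension-free bounds for summable weights.

Their application, however, uses the order-two weights of Kuo et al. (2008), under which every variable and every pair of variables has weight one. These weights are not summable as $d$ grows. The exponent of $n$ in their theorem cannot be improved, so the open question is the joint dependence on $n$ and $d$.

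**Novel Contributions** For order-two weights we determine this dependence up to a factor $n^\epsilon$ (Theorem 1). There are three regimes.

- Until $n$ reaches about $d^{4\alpha/(4\alpha-1)}$, no choice of states appreciably reduces the prior variance.
- From there until $n=d^2$, the optimal error decreases like $n^{-2\alpha+1/2}$. This is faster than the optimal rate in fixed dimension.
- Beyond $d^2$ it is $d\,n^{-\alpha}$, so the price of dimension is linear for every smoothness.

For weights of any order $q\geq2$ we prove upper and lower bounds (Theorem 2). They identify the exponent of $d$ whenever $q$ is even and $q\le8\alpha-2$, which includes $q=2,4,6$ for every $\alpha$. The lower bounds allow arbitrary states and arbitrary real quadrature weights. The upper bounds come from a construction with signed weights.

**Outline** Sec. 2 fixes the setting and reviews earlier bounds. Sec. 3 develops the proof techniques and states the results. Sec. 4 lists open questions. The longer proofs are in Appendix A.

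## 2 Background

### 2.1 Set-up and Notation

Fix integers $\alpha\ge1$ and $q\ge2$, let $d\ge q$, and put
$$[d]=\{1,\dots,d\},\qquad h=\lfloor q/2\rfloor,\qquad h'=\lfloor (q-1)/2\rfloor .$$
Positive constants $c,C$ depend only on $\alpha$, $q$ and any parameters shown as subscripts. Let $\Pi$ be the uniform measure on $[0,1]^d$.

Let $H$ be the Sobolev space on $[0,1]$ with norm
$$\|g\|_H^2=\sum_{j=0}^{\alpha-1}\Big|\int_0^1g^{(j)}\Big|^2+\int_0^1|g^{(\alpha)}|^2 .$$
Its subspace $H_0$ of functions with integral zero has the reproducing kernel
$$k_\alpha(x,y)=\sum_{j=1}^\alpha\frac{B_j(x)B_j(y)}{(j!)^2}-(-1)^\alpha\frac{B_{2\alpha}(|x-y|)}{(2\alpha)!},$$
where the $B_j$ are the Bernoulli polynomials (Dick and Pillichshammer, 2010). We work in the reproducing kernel Hilbert space $\mathcal H$ of
$$k(\boldsymbol x,\boldsymbol y)=\sum_{u\subseteq[d],\,|u|\le q}\ \prod_{i\in u}k_\alpha(x_i,y_i).$$
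Each $f\in\mathcal H$ has a unique decomposition $f=\sum_{|u|\le q}f_u$ with $f_u\in H_0^{\otimes u}$, and $\|f\|_{\mathcal H}^2=\sum_u\|f_u\|^2$.

A *rule* is a signed measure $\hat\Pi=\sum_t w_t\delta_{\boldsymbol x_t}$ with finitely many *states* $\boldsymbol x_t$. Writing $\|\cdot\|_{\rm op}$ for the norm of $\mathcal H^*$, define
$$e(n,d)=\inf\{\|\hat\Pi-\Pi\|_{\rm op}:\hat\Pi\text{ has at most }n\text{ states}\}.$$
The BQ posterior variance is the squared error of the best rule on the given states (Briol et al., 2015, Sec. 2.2). Thus $e(n,d)^2$ is the infimum of the posterior variance over all designs. The zero rule gives $e(n,d)\le1$, which is the prior standard deviation. Discarding coordinates shows that $e(n,d)$ is non-decreasing in $d$.

### 2.2 Existing Bounds for Finite-Order Weights

Independent uniform states give $e(n,d)\le C(d^q/n)^{1/2}$. Sloan et al. (2004), for $\alpha=1$, and Dick et al. (2006), for periodic spaces, obtain lattice rules with errors of order $(d^q/n)^{\tau}$ for $\tau<\alpha$. These bounds become informative once $n$ is of order $d^q$.

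For $q=2$ and $\alpha=1$, a classical design does better. An orthogonal array of strength two with a prime number $p$ of levels has $p^3$ rows and up to $p^2+p+1$ columns. Placing its levels at midpoints gives squared error $O(d/p^2+d^2/p^4)$, so $O(d^{3/2})$ states suffice for a fixed error. Theorem 1 shows that this is not optimal either.

Half the order appears as an exponent in related problems of *exact* integration. Examples are the bound of Rao (1947) for orthogonal arrays and cubature of fixed polynomial degree (Kuperberg, 2006; Hinrichs and Novak, 2007). Here the resolution in each variable must grow with $d$, and this changes the exponent. We are not aware of an earlier determination of that exponent for any $q\ge2$.

## 3 Methods

### 3.1 A Proof Technique for Lower Bounds

If a non-zero $F\in\mathcal H$ vanishes at all the states, every rule on those states has error at least $|\Pi[F]|/\|F\|_{\mathcal H}$. We take $F$ to be a sum of squares. This is a quantitative form of Rao's dimension count, and is close in spirit to Hinrichs et al. (2021).

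**Lemma 1** (Sum of squares bound). *Let $d'=\lfloor d/h\rfloor$, let $S\ge1$ be an integer and put $D=(d'S)^h$. Then*
$$e(n,d)^2\ge\frac{D-n}{\max\{D,(2\pi S)^{4\alpha h}\}}.$$

*Proof.* Assume $D>n$, and choose $h$ disjoint groups of $d'$ coordinates. Let $\Omega$ be the set of the $D$ frequencies that have exactly one non-zero entry in each group, with value in $[S]$, and vanish elsewhere. Put $\phi(\boldsymbol x)=(e^{2\pi\mathrm i\,\omega\cdot\boldsymbol x})_{\omega\in\Omega}$.

Let $P$ be the orthogonal projection of $\mathbb C^D$ onto the orthogonal complement of $\phi(\boldsymbol x_1),\dots,\phi(\boldsymbol x_n)$. The real function
$$F(\boldsymbol x)=\phi(\boldsymbol x)^*P\phi(\boldsymbol x)=\sum_{\omega,\omega'}P_{\omega\omega'}e^{2\pi\mathrm i(\omega'-\omega)\cdot\boldsymbol x}$$
belongs to $\mathcal H$ and vanishes at the states. Moreover,
$$\Pi[F]=\operatorname{tr}P=\sum_{\omega,\omega'}|P_{\omega\omega'}|^2\ge D-n.$$

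The exponentials are orthogonal in the complexification of $\mathcal H$. The one with frequency $\xi$ has squared norm $\prod_{\xi_i\ne0}(2\pi|\xi_i|)^{2\alpha}$. Both this norm and the number of representations $\xi=\omega'-\omega$ factorise over the groups. Within one group there are three cases.

| Non-zero entries of $\xi$ | Representations | Factor in the squared norm |
|---|---|---|
| two | $1$ | at most $(2\pi S)^{4\alpha}$ |
| one | at most $S$ | at most $(2\pi S)^{2\alpha}$ |
| none | $d'S$ | $1$ |

Applying Cauchy–Schwarz to each Fourier coefficient gives
$$\|F\|_{\mathcal H}^2\le\max\{d'S,(2\pi S)^{4\alpha}\}^h\operatorname{tr}P .$$
The stated bound on $\Pi[F]^2/\|F\|_{\mathcal H}^2$ follows. □

### 3.2 Proof Techniques for Upper Bounds

Our rules use states in which many coordinates share a value. For a map $\chi:[j]\to[r]$ and $\boldsymbol y\in[0,1]^r$, write
$$\boldsymbol y_\chi=(y_{\chi(1)},\dots,y_{\chi(j)}),\qquad \mu_{\boldsymbol y}=\frac1r\sum_{c=1}^r\delta_{y_c}.$$
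The first step is extrapolation in $1/r$, as in the generalised jackknife (Schucany et al., 1971).

**Lemma 2** (Extrapolation). *There are real numbers $\beta_1,\dots,\beta_q$, depending only on $q$, such that for all $f\in\mathcal H$,*
$$\Pi[f]=\sum_{r=1}^q\beta_r\int_{[0,1]^r}\mu_{\boldsymbol y}^{\otimes d}[f]\,\mathrm d\boldsymbol y .$$

*Proof.* It suffices to compare marginals on a set $u$ of $q$ coordinates. The measure $\mu_{\boldsymbol y}^{\otimes d}$ is the law of $\boldsymbol y_\chi$ for a uniformly random $\chi:[d]\to[r]$. After integration over $\boldsymbol y$, the marginal on $u$ given $\chi$ depends only on the partition of $u$ into level sets of $\chi$. It is uniform when all classes are singletons.

A given partition with $j$ classes has probability $r(r-1)\cdots(r-j+1)/r^q$. This is a polynomial in $1/r$ of degree less than $q$. Its constant term is one if $j=q$ and zero otherwise. Take the $\beta_r$ to be the Lagrange weights that recover the value at zero of such a polynomial from its values at $1,1/2,\dots,1/q$. □

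The second step is an analogue for measures of Alon's (1986) partition of the complete $q$-uniform hypergraph into $O(d^h)$ complete $q$-partite ones. For a probability measure $\mu$ on $[0,1]$ and a set $J$ of coordinates, let $\mu_J$ be the law under which all coordinates in $J$ equal a single draw from $\mu$. Put $\mu_\emptyset=1$ and
$$\nu(\mu)=\mu\otimes\mu-\mu_{\{1,2\}}.$$
This measure on $[0,1]^2$ is symmetric and has zero marginals.

**Lemma 3** (Telescoping). *If $\mu$ is supported on at most $q$ points, there is a rule $\Sigma(\mu)$ with at most $Cd^{h'}$ states such that, for $f\in\mathcal H$,*
$$\mu^{\otimes d}[f]-\Sigma(\mu)[f]=\begin{cases}0,&q\text{ odd},\\ \sum_{|u|=q}\nu(\mu)^{\otimes h}[f_u],&q\text{ even}.\end{cases}$$
*The variables of $f_u$ are taken in increasing order of index.*

*Proof.* Use interval notation for sets of integers. For $a<j$ put $\nu_{a,j}=\mu_{(a,j)}\otimes\mu_{\{j\}}-\mu_{(a,j]}$. Taking successive differences of $\mu_{(a,j]}\otimes\mu^{\otimes(j,d]}$ in $j$ gives
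$$\mu^{\otimes(a,d]}=\mu_{(a,d]}+\sum_{j=a+1}^d\nu_{a,j}\otimes\mu^{\otimes(j,d]}.$$
Iterating this identity yields
$$\mu^{\otimes d}=\sum_{g\ge0}\ \sum_{0=j_0<j_1<\dots<j_g\le d}\nu_{j_0,j_1}\otimes\dots\otimes\nu_{j_{g-1},j_g}\otimes\mu_{(j_g,d]}.$$
Let $\Sigma(\mu)$ consist of the terms with $g\le h'$. Each has a bounded number of atoms.

A marginal of $\nu_{a,j}$ vanishes unless it retains both $j$ and a coordinate in $(a,j)$. Hence a term with $g$ such factors annihilates $f_u$ when $|u|<2g$. Outside $\Sigma(\mu)$, this leaves only the case $|u|=q=2g$. For $u=\{i_1<\dots<i_q\}$ the sole surviving term then has $(j_1,\dots,j_h)=(i_2,i_4,\dots,i_q)$, and its marginal on $u$ is $\nu(\mu)^{\otimes h}$. □

The third step supplies the saving that matches Lemma 1. A *$(d,K,L)$-scheme* is an identity
$$\mathbb 1[i\ne j]=\sum_t w_t\,\mathbb 1[a_t(i)=a,\ b_t(j)=b]\qquad(i,j\in[d],\ a\in[K],\ b\in[L]).$$
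Here $w_t\in\mathbb R$, and for each $t$ the partial maps $a_t,b_t$ on $[d]$ have disjoint domains. Let $\mathcal N(d,K,L)$ be the least possible number of terms. It is symmetric in $K$ and $L$, and non-decreasing in each argument.

The obvious bound is $dKL$. For large $d$, the next lemma replaces $KL$ by roughly its square root. Its use of squared distances follows Behrend (1946) and the matching vector families of Dvir et al. (2011).

**Lemma 4** (Pair schemes). *Let $d,K,L$ be any positive integers and $R=\sqrt{KL}$. For every $\epsilon>0$,*
$$\mathcal N(d,K,L)\le C_\epsilon R^{1+\epsilon}(d+R).$$

*Proof.* Assume $K\le L$ and put $M=\lceil\sqrt{L/K}\rceil$, so that $R\le KM\le2R$.

(i) *We have $\mathcal N(K,K,K)\le16K^2$.* Take a prime $p\in(2K,4K]$ and index the terms by $t\in\mathbb F_p^2$, with $w_t=1$. For $a,b\in[K]$, set $a_t(i)=a$ if $t_1+it_2=a$, and $b_t(j)=b$ if $t_1+jt_2=K+b$. The domains are disjoint. For $i\ne j$ the two equations have exactly one solution $t$.

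(ii) *We have $\mathcal N(M,1,M^2)\le C_\epsilon M^{2+\epsilon}$.* Fix an integer $r\ge4/\epsilon$ and put $E=\lceil M^{1/r}\rceil$. Choose distinct $v_1,\dots,v_M\in[E]^r$ and a prime $p\in(rE^2,2rE^2]$. In $\mathbb F_p^{r+2}$ let
$$\xi_i=(1,v_i,|v_i|^2),\qquad\eta_j=(|v_j|^2,-2v_j,1).$$
Then $\xi_i\cdot\eta_j=|v_i-v_j|^2$, which is zero modulo $p$ exactly when $i=j$.

Index the terms by $t\in\mathbb F_p^{r+2}$, with $w_t=1$, and set $a_t(i)=1$ if $\xi_i\cdot t=1$. The hyperplane $\xi_j\cdot t=0$ is a disjoint union of $p^r\ge M^2$ lines with direction $\eta_j$. Number them, and set $b_t(j)=b$ if $t$ lies on line $b\le M^2$. The domains are disjoint. For $i\ne j$, each of these lines contains exactly one $t$ with $\xi_i\cdot t=1$. The number of terms is $p^{r+2}\le C_rM^{2+4/r}$.

(iii) *We have $\mathcal N(KM,K,KM^2)\le C_\epsilon R^{2+\epsilon}$.* On $[K]\times[M]$,
$$\mathbb 1[(i,i')\ne(j,j')]=\mathbb 1[i\ne j]+\mathbb 1[i'\ne j']-\mathbb 1[i\ne j]\,\mathbb 1[i'\ne j'].$$
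Take the label sets to be $[K]$ and $[K]\times[M^2]$.

- For the first summand use (i), repeated for each of the $M^2$ constant values of the remaining label.
- For the second use (ii), repeated for each of the $K^2$ constant values of the remaining labels.
- For the third use the product of (i) and (ii).

The domains stay disjoint, and each summand takes at most $C_\epsilon K^2M^{2+\epsilon}$ terms.

(iv) Split $[d]$ into at most $d/R+1$ groups of size at most $KM$. Since $L\le KM^2$, step (iii) handles the pairs within a group $G$. The pairs in $G\times([d]\setminus G)$ take $KL$ terms with constant maps. Summing over the groups proves the lemma. □

### 3.3 Theoretical Results

The results below concern the space $\mathcal H$ of Sec. 2.1 and hold for every $\epsilon>0$. They are proved in Appendix A.

#### 3.3.1 Order-Two Weights

**Theorem 1** (Optimal BQ for order two). *Let $q=2$ and $\alpha\in\mathbb N$. For all $n\ge1$ and $d\ge2$,*
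$$c\,\mathcal E(n,d)\le e(n,d)\le C_\epsilon n^\epsilon\,\mathcal E(n,d),\qquad \mathcal E(n,d)=\min\Big\{1,\ \frac{d^{2\alpha}}{n^{2\alpha-1/2}}+\frac d{n^\alpha}\Big\}.$$

**Remark 1.** *The two summands are equal at $n=d^2$. For $\alpha=1$, the case used in the application of Briol et al. (2015), the optimal error at this point is already $d^{-1+o(1)}$. The lattice bounds of Sec. 2.2 are still of order one there.*

#### 3.3.2 Weights of Higher Order

**Theorem 2** (Bounds for order $q$). *Let $q\ge2$ and $\alpha\in\mathbb N$. For all $n\ge1$ and $d\ge q$,*
$$e(n,d)\ge c\min\Big\{1,\ \frac{d^{2\alpha h}}{n^{2\alpha-1/2}}+\frac{d^{q/2}}{n^\alpha}\Big\},\tag{1}$$
$$e(n,d)\le C_\epsilon n^\epsilon\Big(\frac{d^{2\alpha h}}{n^{2\alpha-1/2}}+\frac{d^{q/2+(\alpha-1/2)h'}}{n^\alpha}\Big).\tag{2}$$

**Remark 2.** *For even $q$, the first summand in (2) dominates when $n\le d^{h+1}$. Since $e(n,d)\le1$, the optimal error is determined up to a factor $O(n^\epsilon)$ throughout that range.*

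For $\delta\in(0,1)$, let $n(\delta,d)$ be the least $n$ with $e(n,d)\le\delta$.

**Corollary 1** (Exponent of the dimension). *Put*
$$\kappa=\frac{4\alpha h}{4\alpha-1},\qquad \kappa'=h'+\frac{q-h'}{2\alpha}.$$
*For every $\delta\in(0,1)$ and $d\ge q$,*
$$c_\delta\,d^{\kappa}\le n(\delta,d)\le C_{\delta,\epsilon}\,d^{\max\{\kappa,\kappa'\}+\epsilon}.$$
*If $q$ is even and $q\le8\alpha-2$, then for fixed $\delta$,*
$$n(\delta,d)=d^{\,2\alpha q/(4\alpha-1)+o(1)}\qquad(d\to\infty).$$

**Remark 3.** *We always have $\max\{\kappa,\kappa'\}<3q/4$. For fixed $q$, both the lower and the upper exponent tend to $\lfloor q/2\rfloor$ as $\alpha\to\infty$.*

## 4 Conclusion

For order-two Sobolev priors, the best possible posterior variance is now known in every dimension and at every sample size, up to a factor $n^\epsilon$. Smoothness lowers the exponent of the dimension as well as improving the rate in $n$. Several questions remain.

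**Theory**

- The exponent of $d$ is not determined here for odd $q$, or for even $q>8\alpha-2$.
- Our rules have negative weights. We do not know whether positive or equal weights can attain Theorem 1.

**Methodology**

- The constants have not been optimised. The results describe growth in $d$ and do not establish a practical gain at a given dimension such as $d=50$. A simpler design with the same exponents would be useful.

## A Proof of Theoretical Results

### A.1 The Lower Bound

*Proof of (1).* It suffices to prove the bound for each summand separately.

Apply Lemma 1 with $S=\lceil(2n)^{1/h}/d'\rceil$. Then $D\ge2n$, so
$$e(n,d)^2\ge\tfrac12\min\{1,D(2\pi S)^{-4\alpha h}\}.$$
If $S=1$, this is at least a positive constant. Otherwise $S^h\le Cn/d^h$. In both cases $e(n,d)^2\ge c\min\{1,d^{4\alpha h}n^{1-4\alpha}\}$.

For the second summand we use bump functions, following Bakhvalov (1959). Let $M=\lceil(2n)^{1/q}\rceil$, and fix a smooth function supported in $(0,1)$ with integral one. For $|u|=q$, divide $[0,1]^u$ into $M^q$ equal cubes. At least half of them contain no projected state in their interior. Let $F^u$ be the sum of the rescaled tensor product bumps on those cubes. It vanishes at the states, and $\Pi[F^u]\ge1/2$.

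For $v\subseteq u$, the component $(F^u)_v$ is obtained by integrating out the variables in $u\setminus v$ and then projecting orthogonally onto $H_0^{\otimes v}$. Its norm is therefore at most $CM^{\alpha|v|}$. Hence $F=\sum_{|u|=q}F^u$ satisfies $\Pi[F]\ge cd^q$ and
$$\|F\|_{\mathcal H}^2\le C\sum_{j=0}^qd^j\big(d^{q-j}M^{\alpha j}\big)^2\le Cd^{2q}\max\{1,n^{2\alpha}d^{-q}\}.$$
Thus $e(n,d)\ge c\min\{1,d^{q/2}n^{-\alpha}\}$. □

### A.2 Sparse Grids and Sampling

By monotonicity in $d$, it suffices to prove (2) when $d$ is a power of two. We assume this in Secs. A.2 and A.3. Fix an integer $m\ge1$, put $s=2^{m/2}$, and let $N$ be an integer with
$$N\ge d^hs+d^{h'}s^2.\tag{3}$$
Write $X\lessapprox Y$ if $X\le C_\epsilon N^\epsilon Y$ for every $\epsilon>0$. In particular, $m\lessapprox1$ and $\log d\lessapprox1$. The upper bound rests on the following statement.

**Proposition 1.** *Under (3), there is a rule with $\lessapprox N$ states and error $\lessapprox d^{q/2}s^{1-2\alpha}N^{-1/2}$.*

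We use the multilevel decomposition of Smolyak (1963). Write $|\sigma|$ for the total variation norm of a signed measure, and put $\theta=\alpha-1/2$.

Let $I_\ell$ be piecewise polynomial interpolation at $\alpha$ equally spaced interior points of each dyadic interval of length $2^{-\ell}$. These intervals are half-open, except that the last is closed. Put $I_{-1}=0$. Taylor's formula gives $\|g-I_\ell g\|_\infty\le C2^{-\theta\ell}\|g\|_H$. The measure
$$\psi_{\ell,y}[g]=I_\ell g(y)-I_{\ell-1}g(y)$$
therefore has the following properties.

- It satisfies $|\psi_{\ell,y}|\le C$ and $\|\psi_{\ell,y}\|_{H^*}\le C2^{-\theta\ell}$, and $\sum_{\ell\ge0}\psi_{\ell,y}=\delta_y$ in $H^*$.
- It is supported on a set of at most $2\alpha$ points. This set depends only on the dyadic interval of length $2^{-\ell}$ that contains $y$.

For a finite signed measure $\sigma$ on $[0,1]^r$, $r\le q$, define
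$$\psi_{\boldsymbol\ell,\boldsymbol y}=\bigotimes_{c=1}^r\psi_{\ell_c,y_c},\qquad\sigma^{(\boldsymbol\ell)}=\int\psi_{\boldsymbol\ell,\boldsymbol y}\,\mathrm d\sigma(\boldsymbol y),\qquad\sigma^{\rm lo}=\sum_{|\boldsymbol\ell|\le m}\sigma^{(\boldsymbol\ell)},$$
where $|\boldsymbol\ell|=\sum_c\ell_c$. Then $\sigma=\sum_{\boldsymbol\ell}\sigma^{(\boldsymbol\ell)}$, with absolute convergence in $(H^{\otimes r})^*$. The measure $\sigma^{\rm lo}$ has $\lessapprox s^2$ atoms, and $|\sigma^{\rm lo}|\lessapprox|\sigma|$.

Call a linear map $(H^{\otimes r})^*\to\mathcal H^*$ *elementary* if it has norm at most $Cd^{q/2}$ and takes each point mass to a rule with at most $2^q$ states.

**Lemma 5.** *For $r\le q$ and $\chi:[d]\to[r]$, push-forward under $\boldsymbol y\mapsto\boldsymbol y_\chi$ is elementary.*

*Proof.* We first show that restriction to the diagonal is bounded from $H^{\otimes j}$ to $H$ for $j\le q$. By density, consider smooth $g$. A derivative of $g(y,\dots,y)$ of order at most $\alpha$ is a sum of terms $\partial^{\boldsymbol a}g(y,\dots,y)$ with $|\boldsymbol a|\le\alpha$. After relabelling, $a_2,\dots,a_j<\alpha$. Evaluation of a derivative of order below $\alpha$ is uniformly bounded on $H$, so
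$$|\partial^{\boldsymbol a}g(y,\dots,y)|\le C\|\partial_1^{a_1}g(y,\cdot)\|_{H^{\otimes(j-1)}}.$$
The square of the right side has integral at most $C\|g\|^2$, as required.

Taking tensor products over the level sets of $\chi$ shows that $\boldsymbol y\mapsto f_u(\boldsymbol y_\chi)$ has norm at most $C\|f_u\|$ in $H^{\otimes r}$. Finally, $\sum_u\|f_u\|\le Cd^{q/2}\|f\|_{\mathcal H}$. Point masses are mapped to point masses. □

The fine levels are treated by Maurey's sampling argument (Pisier, 1981).

**Lemma 6.** *Let $\Lambda=\sum_zw_z\Lambda_z$ be a finite combination of elementary maps with $\sum_z|w_z|\lessapprox1$, and let $|\sigma|\lessapprox1$. Some rule with at most $CN$ states approximates $\Lambda(\sigma-\sigma^{\rm lo})$ with error $\lessapprox d^{q/2}s^{1-2\alpha}N^{-1/2}$.*

*Proof.* We have
$$\Lambda(\sigma-\sigma^{\rm lo})=\sum_zw_z\sum_{|\boldsymbol\ell|>m}\int\Lambda_z\psi_{\boldsymbol\ell,\boldsymbol y}\,\mathrm d\sigma(\boldsymbol y).$$
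Draw $z$, $\boldsymbol\ell$ and $\boldsymbol y$ independently. Their laws are proportional to $|w_z|$, to $2^{-\theta|\boldsymbol\ell|}\mathbb 1[|\boldsymbol\ell|>m]$ and to the variation measure of $\sigma$, respectively. Importance weighting gives an unbiased random rule with at most $C$ states. Its norm is at most
$$Cd^{q/2}|\sigma|\sum_z|w_z|\sum_{|\boldsymbol\ell|>m}2^{-\theta|\boldsymbol\ell|}\ \lessapprox\ d^{q/2}s^{1-2\alpha}.$$
Since $\mathcal H^*$ is a Hilbert space, averaging $N$ independent copies divides the mean square error by $N$. Some realisation has the stated accuracy. □

### A.3 Construction of the Rule

*Proof of Proposition 1.*

**Step 1: reduction to the top order.** Let $\lambda_r$ be Lebesgue measure on $[0,1]^r$. The map $\sigma\mapsto\int\mu_{\boldsymbol y}^{\otimes d}\,\mathrm d\sigma(\boldsymbol y)$ is an average of the maps in Lemma 5. By Lemmas 2 and 6, it remains to approximate
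$$\sum_{r=1}^q\beta_r\int\mu_{\boldsymbol y}^{\otimes d}\,\mathrm d\lambda_r^{\rm lo}(\boldsymbol y).$$
Apply Lemma 3 at each atom $\boldsymbol y$. The rules $\Sigma(\mu_{\boldsymbol y})$ use $\lessapprox d^{h'}s^2\le N$ states in total. This completes the proof for odd $q$.

From now on $q=2h$. The remaining functional is $f\mapsto\sum_{|u|=q}\tau[f_u]$, where
$$\tau=\sum_{r=1}^q\beta_r\int\nu(\mu_{\boldsymbol y})^{\otimes h}\,\mathrm d\lambda_r^{\rm lo}(\boldsymbol y).$$
This measure on $[0,1]^q$ satisfies $|\tau|\lessapprox1$. It annihilates every function that is independent of one of the variables. For each $g\le h$, both $\tau$ and $\tau^{\rm lo}$ are invariant under the exchange of variables $2g-1$ and $2g$.

**Step 2: blocks.** Let $\Delta$ be the $q$-fold tensor power of $g\mapsto g-g(0)$. It is bounded on $H^{\otimes q}$. For a tuple $\boldsymbol i$ of $q$ distinct indices, let $f_{\boldsymbol i}$ be the component $f_{\{i_1,\dots,i_q\}}$ with its variables in the order given by $\boldsymbol i$. For an array $O$ supported on such tuples, define
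$$(\Theta_O\sigma)[f]=\sum_{\boldsymbol i}O(\boldsymbol i)\,\sigma[\Delta f_{\boldsymbol i}].$$
Since $\tau[\Delta g]=\tau[g]$, the remaining functional is $\Theta_{O_<}\tau$, where $O_<=\mathbb 1[i_1<\dots<i_q]$.

Let $A_1,\dots,A_q\subseteq[d]$ be disjoint and let $\boldsymbol z\in[0,1]^d$. For $E\subseteq[q]$, let $\boldsymbol z^E$ equal $\boldsymbol z$ on $\bigcup_{c\in E}A_c$ and zero elsewhere. Then
$$\sum_{\boldsymbol i\in A_1\times\dots\times A_q}\Delta f_{\boldsymbol i}(z_{i_1},\dots,z_{i_q})=\sum_{E\subseteq[q]}(-1)^{q-|E|}f(\boldsymbol z^E).\tag{4}$$
Indeed, the right side annihilates $f_u$ unless $u$ meets every $A_c$, and then $u$ has exactly one element in each. So a sum of this form costs only $2^q$ states. In particular, $\Theta_O$ is elementary when $O$ is the indicator of such a box $A_1\times\dots\times A_q$; the norm bound follows from $\sum_u\|f_u\|\le Cd^{q/2}\|f\|_{\mathcal H}$.

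**Step 3: the fine levels of $\tau$.** Let $J$ range over the dyadic subintervals of $[d]$ with at least two elements, and let $J^-,J^+$ be their left and right halves. Then
$$\mathbb 1[i<j]=\sum_J\mathbb 1[i\in J^-]\,\mathbb 1[j\in J^+].\tag{5}$$
With independent uniform signs $\varepsilon_J$, the right side equals $\sum_{a=1}^{\log_2d}\mathbb E[U_a(i)V_a(j)]$, where
$$U_a=\sum_{|J|=2^a}\varepsilon_J\mathbb 1_{J^-},\qquad V_a=\sum_{|J|=2^a}\varepsilon_J\mathbb 1_{J^+}.$$
Use independent copies of this formula for the $q-1$ inequalities in $O_<$. Multiply also by $q^q\,\mathbb E\prod_c\mathbb 1[\chi(i_c)=c]$, where $\chi:[d]\to[q]$ is uniform and independent of the signs. This factor equals one on tuples of distinct indices.

Each realisation is now $q^q$ times a product of $q$ functions with values in $\{0,\pm1\}$ and disjoint supports. Splitting by sign expresses $O_<$ as a combination of boxes with disjoint sides. The absolute values of the coefficients sum to at most $(2q)^q(\log_2d)^{q-1}$. Lemma 6 therefore handles $\Theta_{O_<}(\tau-\tau^{\rm lo})$, and only $\Theta_{O_<}\tau^{\rm lo}$ remains.

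**Step 4: separating the pairs.** Apply (5) only to the inequalities $i_{2g}<i_{2g+1}$. This gives
$$O_<(\boldsymbol i)=\sum_{J_1,\dots,J_{h-1}}\ \prod_{g=1}^h\mathbb 1[i_{2g-1}\in P_g,\ i_{2g}\in Q_g,\ i_{2g-1}<i_{2g}],$$
where $P_1=Q_h=[d]$, and $Q_g=J_g^-$, $P_{g+1}=J_g^+$ for $g<h$. For $h=1$ the sum has a single term. Discard the terms that vanish identically.

In each remaining term, factor $g$ is supported on $W_g\times W_g$, where $W_g=[\min P_g,\max Q_g]$. These intervals are non-empty and satisfy $\max W_g<\min W_{g+1}$, so they are disjoint.

Put $Z_g=P_g\cap Q_g\subseteq W_g$. Dyadic intervals are nested or disjoint. Hence factor $g$ is the sum of $\mathbb 1[i,j\in Z_g,\ i<j]$ and the indicator of one rectangle, possibly empty, with disjoint sides.

Replace the first summand by $\frac12\mathbb 1[i,j\in Z_g,\ i\ne j]$ in every factor, and call the resulting array $O'$. It is supported on tuples of distinct indices, and $|O'|\le d^{h-1}$ pointwise. The arrays $O'$ and $O_<$ have the same average over exchanges within the pairs. By the symmetry of $\tau^{\rm lo}$,
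$$\Theta_{O_<}\tau^{\rm lo}=\Theta_{O'}\tau^{\rm lo}.$$

**Step 5: counting measures.** Let $\sigma$ be the counting measure on a non-empty finite set $Y_1\times\dots\times Y_q\subset[0,1]^q$ with $R^2\le Cs^2$ elements. We claim that $\Theta_{O'}\sigma$ is represented exactly by a rule with
$$\lessapprox d^hR+d^{h-1}R^2\tag{6}$$
states.

Put $R_g^2=|Y_{2g-1}||Y_{2g}|$, so that $R=\prod_gR_g$. Regard factor $g$ of a term of $O'$ as a function of $(i,j,y,y')\in[d]^2\times Y_{2g-1}\times Y_{2g}$. By Lemma 4, it is a combination of $\lessapprox R_g(|Z_g|+R_g)$ functions
$$\mathbb 1[a(i)=y,\ b(j)=y'],$$
where $a,b$ are partial maps with disjoint domains in $W_g$. This count includes the $R_g^2$ terms with constant maps that the rectangle needs.

Now multiply over $g$. Since the $W_g$ are disjoint, each product gives a sum of the form (4). The number of states is therefore
$$\lessapprox R\sum_{J_1,\dots,J_{h-1}}\prod_{g=1}^h(|Z_g|+R_g).$$
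We have $|Z_g|\le|J_g|$ for $g<h$ and $|Z_g|\le|J_{g-1}|$ for $g>1$. Expand the product.

- The term containing every $|Z_g|$ is at most $d\prod_{g<h}|J_g|$.
- Any other term omits some $|Z_{g_0}|$. Using the first inequality for $g<g_0$ and the second for $g>g_0$ bounds it by $R\prod_{g<h}|J_g|$.

Since $\sum_J|J|=d\log_2d$, the claim (6) follows.

**Step 6: the coarse levels of $\tau$.** The measure $\nu(\mu_{\boldsymbol y})^{\otimes h}$ is a linear combination of the point masses at $\boldsymbol y_\varphi$, for $\varphi:[q]\to[r]$, with coefficients independent of $\boldsymbol y$. Each level of $\lambda_r$ is a product measure whose factors have bounded total variation. Hence $\tau^{\rm lo}$ is a combination, with bounded coefficients, of at most $Cm^{2q}$ measures
$$\int\bigotimes_{j=1}^q\psi_{\ell_j,y_{\varphi(j)}}\ \mathrm d\sigma_1(y_1)\cdots\mathrm d\sigma_r(y_r),\qquad|\boldsymbol\ell|\le m,\quad|\sigma_c|\le C.\tag{7}$$

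The measure (7) factorises over the classes $\varphi^{-1}(c)$. Empty classes contribute bounded scalars. In a non-empty class, let $\ell'_c\ge\ell''_c$ be the two largest levels, with $\ell''_c=0$ for a singleton.

Split the integral over $y_c$ into the $2^{\ell''_c}$ dyadic intervals of that level. On each interval, every factor except one of level $\ell'_c$ is supported on a fixed set of at most $2\alpha$ points. Expand those factors into point masses. What remains in the last variable is a measure of bounded total variation with at most $2\alpha\,2^{\ell'_c-\ell''_c}$ atoms.

Thus (7) is a sum of at most $CV$ product measures on $[0,1]^q$. Each is supported on a product set with at most $CR^2$ elements, and each of its factors has bounded total variation. Here
$$V=2^{\sum_c\ell''_c},\qquad R^2=2^{\sum_c(\ell'_c-\ell''_c)},\qquad V^2R^2\le2^m=s^2 .$$

Truncate the atom weights of every factor towards zero, after $b$ binary places. In total this changes $\tau^{\rm lo}$ by at most $Cm^{2q}s^32^{-b}$ in total variation. Also $\|\Theta_{O'}\sigma\|_{\rm op}\le Cd^{2q}|\sigma|$ for every $\sigma$. By (3), taking $b=\lceil C\log N\rceil$ with $C$ large enough makes the resulting error at most $s^{1-2\alpha}N^{-1/2}$.

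Splitting by binary digit and sign writes each truncated factor as a combination of $O(b)$ counting measures on subsets of its support. Each truncated product is therefore a combination of $O(b^q)$ measures covered by (6). The total number of states is
$$\lessapprox \max\,V\big(d^hR+d^{h-1}R^2\big)\le d^hs+d^{h-1}s^2\le N,$$
where the maximum is over the measures (7). Adding this rule to those of Steps 1 and 3 completes the proof. □

### A.4 Completion of the Proofs

*Proof of (2).* If $N\ge4d^h$, take the largest $s=2^{m/2}$, $m\geq1$, that satisfies (3). Then
$$s\ge c\min\{N/d^h,\ (N/d^{h'})^{1/2}\}.$$
For odd $q$ we have $h=h'$, and the second entry is the smaller. For even $q$ we have $q/2=h$. In either case Proposition 1 gives a rule with at most $C_\epsilon N^{1+\epsilon}$ states and error at most
$$C_\epsilon N^\epsilon\big(d^{2\alpha h}N^{1/2-2\alpha}+d^{q/2+(\alpha-1/2)h'}N^{-\alpha}\big).$$
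If $1\le N<4d^h$, the first summand is bounded below by a positive constant, so the zero rule satisfies the same bound.

Given $n$, take $N=\lfloor(n/C_\epsilon)^{1/(1+\epsilon)}\rfloor$ and then relabel $\epsilon$. If this $N$ is zero, then $n$ is bounded and the zero rule again suffices. This proves Theorem 2. □

*Proof of Theorem 1.* Put $q=2$, $h=1$ and $h'=0$ in Theorem 2, and use $e(n,d)\le1$. □

*Proof of Corollary 1.* For large $d$, apply Lemma 1 with
$$S=\big\lfloor\big(d'/(2\pi)^{4\alpha}\big)^{1/(4\alpha-1)}\big\rfloor .$$
Then $(2\pi S)^{4\alpha}\le d'S$ and $D\ge cd^\kappa$, so
$$e(n,d)^2\ge1-n/D\ge1-Cn\,d^{-\kappa}.$$
This gives the lower bound for large $d$. For bounded $d$ it follows from $n(\delta,d)\ge1$.

The two summands in (2) are $(d^\kappa/n)^{2\alpha-1/2}$ and $(d^{\kappa'}/n)^\alpha$, which gives the upper bound. Finally, for $q=2h$,
$$\kappa-\kappa'=\frac{(2\alpha-1)(4\alpha-1-h)}{2\alpha(4\alpha-1)}.$$
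This is non-negative exactly when $q\le8\alpha-2$, and in that case both bounds have the exponent $\kappa=2\alpha q/(4\alpha-1)$. □
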